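# A Universal Public Signal for Stochastic Games: Approximation Schemes for Perfect Correlated and Turn-Based Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-based multi-agent reinforcement learning seeks decentralized algorithms for general-sum stochastic games. However, stationary perfect equilibria of discounted games are PPAD-hard to approximate, even to constant accuracy. We show that this barrier can be bypassed by letting the agents observe one explicit Markov chain, a random countdown. The chain affects neither rewards nor transitions and does not react to play. It depends only on the accuracy and on bounds for the size and effective horizon of the game.

For every fixed $\epsilon>0$, we find stationary $\epsilon$-perfect equilibria of the augmented game in polynomial time, with polynomial dependence on the effective horizon. We obtain correlated equilibria in all finite discounted games, with any number of agents, by a decentralized algorithm that uses a simulator. We obtain Nash equilibria, with or without entropy regularization, in explicitly given games that are turn-based or have boundedly many joint actions per state. In the simulator model, no choice of signal allows a fully polynomial scheme for correlated equilibrium.

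## CCS Concepts

• **Theory of computation** → **Exact and approximate computation of equilibria**.

## Keywords

Stochastic Games, Public Signal, Markov Perfect Equilibrium, Correlated Equilibrium, Approximation Scheme

## 1 Introduction

Dynamic programming solves discounted control problems, including the entropy-regularized problems that arise in control as inference [14]. It also solves zero-sum stochastic games [22]. Zhao and Zhang [25] propose to extend the inference approach to general-sum stochastic games, with agents that optimize separate objectives. Their convergence theorem concerns Markov potential games.

There is a computational obstacle to going further. Even with two agents who move in turns, it is PPAD-hard to find a stationary policy that is an approximate equilibrium from every state [8]. In these games each one-step problem is trivial. The difficulty is to make the continuation values that agents assume agree with the values that their behavior produces. Backward induction avoids this requirement by truncating time, but its guarantee is lost near the truncation point.

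Section 5.3 of [25] suggests another route: append a public random signal to the state, and solve the enlarged game. The signal there is drawn afresh in each period, which leaves the problem hard (Proposition 5.2). We ask whether a signal with memory can make it easy.

We prove that it can at every fixed accuracy, and that one signal serves all games of a given size and effective horizon. The signal carries a short word of digits. At regular intervals a random digit is decreased and all later digits are reset. Policies depend only on the current state and signal, and the approximate equilibrium condition holds after every history.

Consider $N$ agents, state space $\mathcal S$, at most $A$ actions per agent, discount factor $\gamma$, and values normalized to $[0,1]$. Write

$$\Lambda=(2N|\mathcal S|)^{O(\epsilon^{-2}\log(2/\epsilon))}.$$

We prove the following results.

- **A tractable substitute for a fixed point.** For an arbitrary map $\Phi:[0,1]^d\to[0,1]^d$, we solve $x_t=\mathbb E_t[\Phi(x_{t+1})]$ up to error $\delta$ at every state of the countdown. This takes $(2d)^{O(\delta^{-2}\log(2/\delta))}$ evaluations of $\Phi$ (Theorem 4.2).
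- **Nash equilibrium.** For explicitly given games that are turn-based or have boundedly many joint actions per state, an $\epsilon$-perfect Nash equilibrium of the augmented game is computable in time $\Lambda$ times a polynomial in the input size and $1/(1-\gamma)$. Entropy regularization is allowed (Theorem 5.1).
- **Correlated equilibrium.** Given a simulator for any finite discounted game, agents with private rewards learn an $\epsilon$-perfect correlated equilibrium of the augmented game with probability $1-\beta$. The time is $\Lambda\cdot\mathrm{poly}(A,1/(1-\gamma),\log(1/\beta))$, which is polynomial in $N$ for fixed $\epsilon$ (Theorem 5.3).
- **A limit on the accuracy.** At accuracy $N^{-3}$, the latter task requires $2^{N^{\Omega(1)}}$ simulator calls, whichever signal is used (Theorem 5.6).

## 2 Related works

Hardness of stationary equilibria in turn-based games was proved by Daskalakis, Golowich and Zhang [8] and by Jin, Muthukumar and Sidford [13]. Stationary perfect coarse correlated equilibria remain hard when a single agent controls the transitions [10].

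Known algorithms for general games change the solution concept. The nonstationary policies of [8] are equilibria from the initial time. Value-set methods [12, 16] use policies that react to the history of play, at a cost that is exponential in $N$ in general. Risk-averse quantal response equilibria change the agents' preferences, and the guarantees in [24] require conditions on the regularizers and the discount factor. Our correlated equilibria keep the original preferences and use no record of play.

Payoff-irrelevant public signals are known in economics as sunspots [3]. They give existence theorems for stochastic games with general state spaces [9, 17]. The sets of continuation values that we construct are related to the self-generating sets of [1], and the cyclic equilibria of [26] correspond to deterministic signals. To our knowledge, it was not known that an exogenous signal yields an approximation scheme for perfect equilibria.

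Our forward pass averages forecasts that are updated on nested time scales. This idea comes from swap-regret minimization [5, 19] and high-dimensional calibration [11, 18]. Those results, like results on expected fixed points [6, 23], control an average error. Moreover, the calibration bound of [11] is exponential in the dimension for the cube with the maximum norm. We need a small error in every coordinate at every signal value. The new ingredients that provide it are the pruning pass and the countdown. The potential used in pruning is the standard one for multiplicative weights [2]. Our lower bound uses a tree of nearly orthogonal random vectors, in the spirit of [7].

## 3 Preliminaries

### 3.1 Stochastic game

A game $G$ has agents $\mathcal N=\{1,\dots,N\}$, a finite state space $\mathcal S$, and a discount factor $\gamma\in(0,1)$. At each state, each agent has at most $A$ actions, where $A\ge2$. A joint action $\boldsymbol a$ at $s$ gives rewards $r^i(s,\boldsymbol a)$ and leads to $s'\sim P(\cdot|s,\boldsymbol a)$. The game is *turn-based* if at most one agent has a choice at each state.

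For a temperature $\tau\ge0$ and a distribution $q$ over joint actions, the one-step payoff is

$$c^i(s,q)=\mathbb E_{\boldsymbol a\sim q}[r^i(s,\boldsymbol a)]+\tau\mathcal H(q_i),$$

where $\mathcal H(q_i)$ is the entropy of agent $i$'s marginal. We scale rewards and temperature so that $0\le r^i\le1-\tau\ln A$. If $q_t$ is the distribution of the joint action given the history at time $t$, agent $i$'s value is

$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t c^i(s_t,q_t)\in[0,1].$$

The case $\tau=0$ is the usual stochastic game. Up to scaling, $\tau>0$ gives the discounted evidence lower bound of [25] when opponent models are exact and policies do not condition on imagined actions.

Numerical inputs are rational, $|G|$ is the size of an explicitly given game, and $[M]=\{1,\dots,M\}$.

### 3.2 Public signal and perfect equilibrium

A *signal* is a finite Markov chain $(\Omega,\sigma)$ that all agents observe. The *augmented game* has states $(s,\omega)$, unchanged rewards, and transition kernel $P(s'|s,\boldsymbol a)\sigma(\omega'|\omega)$. A stationary policy assigns a joint-action distribution $\pi(s,\omega)$ to every augmented state. We consider two settings.

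- In the **Nash setting**, $\pi(s,\omega)$ is a product distribution. A deviating agent may replace its own factor.
- In the **correlated setting**, $\tau=0$. In each period a mediator draws a joint action from $\pi(s,\omega)$ and privately recommends each component. A deviating agent may apply any randomized map to its recommendation.

Let $D^i(p)$ be the set of joint-action distributions that agent $i$ can induce from $p$ in the setting at hand.

**Definition 3.1.** A stationary policy is an *$\epsilon$-perfect equilibrium* if, from every $(s,\omega)$, no agent can increase its value by more than $\epsilon$ through any history-dependent deviation.

## 4 Countdown Stochastic Game: Theory

We first solve a consistency problem for an arbitrary map of the cube. We then apply the solution to a block of backward induction.

Fix a dimension $d$ and $\delta\in(0,1)$, and set

$$M=\left\lceil\frac2\delta\right\rceil,\qquad L=\left\lceil\frac{16\ln(2d)}{\delta^2}\right\rceil,\qquad \lambda=\frac\delta4.$$

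Then $M^L=(2d)^{O(\delta^{-2}\log(2/\delta))}$.

**Definition 4.1.** The *countdown* is the Markov chain on $[M]^L$ that moves from $w$ to $C_lw$, with $l$ uniform on $\{0,\dots,L\}$. Here $C_0w=(M,\dots,M)$ and

$$C_lw=(w_1,\dots,w_{l-1},\ \max\{w_l-1,1\},\ M,\dots,M)\qquad(l\ge1).$$

The countdown is irreducible: after $C_0$, any word can be reached by decreasing digits from left to right.

View the words of length at most $L$ as a tree with root $\emptyset$. The children of $u$ are $u1,\dots,uM$, and $u_{\le l}$ is the prefix of $u$ of length $l$. Algorithm 1 gives each node a *guess* $g_u$ and an *outcome* $z_u$ in $[0,1]^d$.

---

**Algorithm 1** Nested iteration and pruning

**Require:** An oracle $\Phi:[0,1]^d\to[0,1]^d$.

*Forward pass.* Set $g_\emptyset=\frac12\mathbf 1$ and visit the root. A visit to $u$ proceeds as follows.

1. If $u$ is a leaf, set $x_u=\frac1{L+1}\sum_{l=0}^Lg_{u_{\le l}}$ and $z_u=\Phi(x_u)$.
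2. Otherwise, visit its children in order. Before visiting $um$, set $g_{um}=\frac12\mathbf 1$ if $m=1$, and $g_{um}=z_{u(m-1)}$ if $m>1$. Finally, set $z_u=z_{uM}$.

*Pruning pass.* Put $e_u=z_u-g_u$. Keep the root, with weights $W_\emptyset(j,\theta)=1$ for $j\in[d]$ and $\theta\in\{\pm1\}$. Process each kept internal node $u$ from the top down.

3. Choose $k(u)\in[M]$ minimizing
$$Z_u(m)=\sum_{j,\theta}W_u(j,\theta)\bigl(1+\theta\lambda e_{um}(j)\bigr).$$
4. Keep the children $um$ with $m\ge k(u)$. The first of these is the *cut child*, and it receives weights $W_u(j,\theta)(1+\theta\lambda e_{uk(u)}(j))$. The others inherit $W_u$.

**Output:** The map $\psi$ from nodes to kept nodes defined by $\psi(\emptyset)=\emptyset$ and $\psi(um)=\psi(u)m'$, where $m'=\max\{m,k(\psi(u))\}$.

---

The guess of a kept child is the outcome of another kept child, except at the cut. Errors below the root therefore arise only at cuts. Step 3 places the cuts so that these errors accumulate slowly in every coordinate.

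**Theorem 4.2.** *Algorithm 1 makes $M^L$ oracle calls. For arbitrary oracle answers in $[0,1]^d$ and every $w\in[M]^L$,*

$$\left\|x_{\psi(w)}-\frac1{L+1}\sum_{l=0}^Lz_{\psi(C_lw)}\right\|_\infty\le\delta.\tag{1}$$

PROOF. Let $\hat w=\psi(w)$, and let $I$ be the set of levels $l\ge1$ at which $\hat w_{\le l}$ is a cut child.

*Step 1: the residual.* The map $\psi$ sends trailing digits $M$ to trailing digits $M$, and deleting such digits does not change $z$. In particular,

$$z_{\psi(C_0w)}=z_\emptyset=g_\emptyset+e_\emptyset.$$

For $l\ge1$, put $u=\hat w_{\le l-1}$ and $k=k(u)$. The same observation gives $z_{\psi(C_lw)}=z_{um}$ with $m=\max\{w_l-1,k\}$.

If $w_l>k$, then $\hat w_l=w_l$, $l\notin I$, and $z_{um}=z_{u(w_l-1)}=g_{\hat w_{\le l}}$.

If $w_l\le k$, then $\hat w_l=m=k$, $l\in I$, and $z_{um}=g_{\hat w_{\le l}}+e_{\hat w_{\le l}}$.

Summing over levels gives

$$\sum_{l=0}^Lz_{\psi(C_lw)}-(L+1)x_{\hat w}=e_\emptyset+E,\qquad E:=\sum_{l\in I}e_{\hat w_{\le l}}.\tag{2}$$

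*Step 2: the total weight.* The errors of siblings telescope:

$$\sum_{m=1}^Me_{um}=z_{uM}-\tfrac12\mathbf 1\in[-\tfrac12,\tfrac12]^d.$$

All weights are positive. Writing $|W_u|$ for their sum at $u$, we obtain

$$Z_u(k(u))\le\frac1M\sum_{m=1}^MZ_u(m)\le\left(1+\frac{\lambda}{2M}\right)|W_u|.$$

The cut child has total weight $Z_u(k(u))$, and the other kept children have total weight $|W_u|$. Hence $|W_{\hat w}|\le2d\exp(\lambda L/(2M))$.

*Step 3: each coordinate.* Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$,

$$\ln W_{\hat w}(j,\theta)\ge\theta\lambda E(j)-\lambda^2L.$$

Each weight is at most the total weight, so

$$\|E\|_\infty\le\frac{\ln(2d)}\lambda+\frac L{2M}+\lambda L\le\frac{3\delta L}4.$$

Also $\|e_\emptyset\|_\infty\le\frac12\le\delta L/4$. Dividing (2) by $L+1$ proves (1). □

The proof uses no continuity, and the answers may be random or adaptive. We can therefore use any rule for selecting one-step equilibria.

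For continuation values $v\in[0,1]^{\mathcal N\times\mathcal S}$, define

$$B_s^i(q,v)=(1-\gamma)c^i(s,q)+\gamma\,\mathbb E_{\boldsymbol a\sim q,\ s'\sim P(\cdot|s,\boldsymbol a)}[v^i(s')].$$

**Definition 4.3.** An *$\eta$-stage solver* takes $(s,v)$ and returns a joint-action distribution $p$ and numbers $y^i\in[0,1]$ such that

$$\max_{q\in D^i(p)}B_s^i(q,v)-\eta\ \le\ y^i\ \le\ B_s^i(p,v)+\eta\qquad(i\in\mathcal N).\tag{3}$$

In the Nash setting, $p$ must be a product distribution.

The *countdown signal* with parameters $(d,H,\epsilon)$ uses $\delta=\epsilon/8$ and has state space $\Omega=[M]^L\times[H]$. For $h>1$ it moves from $(w,h)$ to $(w,h-1)$. From $(w,1)$ it moves to $(C_lw,H)$, with $l$ uniform on $\{0,\dots,L\}$.

**Theorem 4.4.** *Fix $\epsilon\in(0,1)$ and positive integers $d,H$. Let $G$ be any game with $N|\mathcal S|\le d$ and $1/(1-\gamma)\le H$, and put $\eta=\epsilon(1-\gamma)/4$. In either setting, $|\mathcal S||\Omega|$ calls to an $\eta$-stage solver produce an $\epsilon$-perfect equilibrium of $G$ augmented by the countdown signal.*

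PROOF. Identify value vectors with points of $[0,1]^d$, padding with unused coordinates if necessary. Run Algorithm 1 and answer the query $x_w$ by $H$ steps of backward induction. That is, set $v_{w,0}=x_w$. For $h=1,\dots,H$ and each $s$, call the solver on $(s,v_{w,h-1})$. Denote its outputs by $p_{w,h}(s)$ and $v_{w,h}(s)$. Return $z_w=v_{w,H}$.

For $\omega=(w,h)$, define the policy and its candidate values by

$$\pi(s,\omega)=p_{\psi(w),h}(s),\qquad Y^i(s,\omega)=v^i_{\psi(w),h}(s).$$

Let $\bar Y_\omega=\sum_{\omega'}\sigma(\omega'|\omega)Y(\cdot,\omega')$. If $h>1$, then $\bar Y_\omega=v_{\psi(w),h-1}$. If $h=1$, these two vectors differ by at most $\delta$ in every coordinate, by Theorem 4.2.

Put $\Delta(\omega)=\eta+\delta\,\mathbf 1[h=1]$. Then (3) gives, for all $q\in D^i(\pi(s,\omega))$,

$$B_s^i(q,\bar Y_\omega)-\Delta(\omega)\ \le\ Y^i(s,\omega)\ \le\ B_s^i(\pi(s,\omega),\bar Y_\omega)+\Delta(\omega).\tag{4}$$

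Consider any deviation by agent $i$. Given the history at time $t$, it induces some $q_t\in D^i(\pi(s_t,\omega_t))$. The next signal is conditionally independent of the next state, so

$$B^i_{s_t}(q_t,\bar Y_{\omega_t})=(1-\gamma)c^i(s_t,q_t)+\gamma\,\mathbb E\bigl[Y^i(s_{t+1},\omega_{t+1})\mid\text{history}\bigr].$$

Multiply the left inequality of (4) by $\gamma^t$, take expectations, and sum over $t$. The terms in $Y^i$ telescope, and the value of the deviation is at most

$$Y^i(s_0,\omega_0)+\mathbb E\sum_{t\ge0}\gamma^t\Delta(\omega_t).$$

In the same way, the right inequality shows that following $\pi$ gives at least $Y^i(s_0,\omega_0)-\mathbb E\sum_t\gamma^t\Delta(\omega_t)$.

The event $h=1$ occurs once every $H$ periods, and $\gamma^H\le e^{-1}$. Therefore

$$\sum_{t\ge0}\gamma^t\Delta(\omega_t)\le\frac\eta{1-\gamma}+\frac\delta{1-\gamma^H}\le\frac\epsilon4+2\delta=\frac\epsilon2.$$

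The deviation gains at most $\epsilon$ from every initial state and signal. □

The signal is fixed before the game is known. Only the policy, including the map $\psi$, depends on the rewards and transitions.

## 5 Countdown Stochastic Game: Realization

We now supply stage solvers, as summarized in Table 1. We use the countdown signal with $d=N|\mathcal S|$ and $H=\lceil1/(1-\gamma)\rceil$, so $|\Omega|\le H\Lambda$. Our solvers return values with $O(\log(1/\eta))$ bits. Algorithm 1 can then use exact rational arithmetic, since each weight is a product of at most $L$ factors.

**Table 1: Stage solvers and total time, for fixed $\epsilon$ and $\gamma$.**

| Equilibrium | Games | Stage solver | Time |
|---|---|---|---|
| Nash, $\tau\ge0$ | Turn-based, explicit | Maximum or softmax | Polynomial |
| Nash, $\tau\ge0$ | Bounded joint-action sets, explicit | Grid search | Polynomial |
| Nash, $\tau=0$ | Two agents, explicit | Small supports | Quasi-polynomial |
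| Correlated | All, with a simulator | Swap-regret learning | Polynomial |

### 5.1 Countdown for Nash equilibrium

**Theorem 5.1.** *Let $G$ be given explicitly. An $\epsilon$-perfect Nash equilibrium of the augmented game can be computed deterministically in time $\Lambda\cdot\mathrm{poly}(|G|,1/(1-\gamma))$ in each of the following cases:*

1. *$G$ is turn-based. If $\tau=0$, the equilibrium is pure.*
2. *The number of joint actions at each state is bounded by a constant.*

*For arbitrary two-agent games with $\tau=0$, the same holds with an additional factor $A^{O(\log A/(\epsilon^2(1-\gamma)^2))}$ in the running time.*

See Appendix A.1 for the proof.

Memory in the signal is essential. By [8], there is a constant $\epsilon_0>0$ for which computing an $\epsilon_0$-perfect Nash equilibrium without a signal is PPAD-hard, in two-agent turn-based games with $\gamma=\frac12$ and $\tau=0$. This has the following direct consequence.

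**Proposition 5.2.** *The same problem remains PPAD-hard if the algorithm may add an explicitly described signal that is independent and identically distributed over time.*

PROOF. Let $\sigma$ be the distribution of the signal and $\pi$ an $\epsilon_0$-perfect equilibrium. Set $\bar\pi(s)=\sum_\omega\sigma(\omega)\pi(s,\omega)$. This is a product distribution because only one agent moves at $s$.

If $\omega_0\sim\sigma$, each signal is independent of the current state and the past. Thus $\pi$ and $\bar\pi$ induce the same law of states and actions. This remains true when an agent switches to a policy that ignores the signal. Its gain against $\bar\pi$ is therefore an average of gains against $\pi$, and is at most $\epsilon_0$. □

### 5.2 Countdown for correlated equilibrium

A *simulator* accepts any pair $(s,\boldsymbol a)$ and returns the rewards and an independent sample from $P(\cdot|s,\boldsymbol a)$. The game need not have a short description.

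**Theorem 5.3.** *Given a simulator for any finite discounted game with $\tau=0$, an $\epsilon$-perfect correlated equilibrium of the augmented game can be found with probability at least $1-\beta$. The running time and the number of simulator calls are at most*

$$\Lambda\cdot\mathrm{poly}\bigl(A,\ 1/(1-\gamma),\ \log(1/\beta)\bigr).$$

*During learning, the agents follow a common schedule, and each observes only the states, its own actions and its own rewards. Each also broadcasts $M$ numbers per kept internal node during pruning.*

See Appendix A.2 for the proof. As usual for correlated equilibrium, executing the learned policy uses a mediator.

### 5.3 Limits on the accuracy

The exponent in Theorem 4.2 grows as $\delta$ decreases. Such growth is necessary, even if the chain may depend on $\Phi$.

**Definition 5.4.** A nonempty set $X\subseteq[0,1]^d$ is *$\delta$-self-generating* for $\Phi$ if every point of $X$ is within distance $\delta$ of $\operatorname{conv}\Phi(X)$ in the maximum norm.

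The points $x_{\psi(w)}$ in (1) form such a set. So does a solution of the analogous inequalities on any other finite chain.

**Lemma 5.5.** *There is a constant $C$ such that the following holds for $0<\delta\le\frac15$ and $d\ge C\delta^{-9}$. Suppose that, for every $\Phi:[0,1]^d\to[0,1]^d$, a randomized algorithm outputs a point of some $\delta$-self-generating set with probability at least $\frac12$. Then it makes at least $\lfloor\sqrt d\rfloor^{\lfloor1/(5\delta)\rfloor}$ queries in the worst case.*

Appendix A.3 gives the proof. For large $d$, the query complexity thus lies between $d^{\Omega(1/\delta)}$ and $d^{O(\delta^{-2}\log(2/\delta))}$. The lemma also rules out a fully polynomial version of Theorem 5.3.

**Theorem 5.6.** *Let $N$ be even and sufficiently large. Consider games with $N$ agents, three states, at most $N$ actions per agent, $\gamma=\frac12$ and $\tau=0$. Suppose that, for every such game, an algorithm with simulator access outputs a signal and an $N^{-3}$-perfect correlated equilibrium for that signal with probability at least $\frac23$. Then it makes at least $2^{N^{1/10}}$ simulator calls in the worst case.*

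Appendix A.4 gives the proof.

## 6 Conclusion

A public countdown reduces the computation of an approximate perfect equilibrium to one-step problems. At every fixed accuracy, their number is polynomial in the number of agents, the number of states and the effective horizon. This gives approximation schemes for correlated equilibrium in all finite discounted games and for Nash equilibrium in turn-based games. Without a signal, both problems are PPAD-hard at constant accuracy.

The exponent is large, and we do not claim that the algorithm is practical. We have not closed the gap between the two query bounds. Theorem 5.6 concerns simulator access and does not address fully polynomial schemes for explicitly given games.

## A Proof

### A.1 Proof of Theorem 5.1

PROOF. By Theorem 4.4, it suffices to implement a stage solver. We find a product distribution $p$ at which no agent can increase $B_s^i$ by more than $\eta/2$. Rounding $B_s^i(p,v)$ to a number $y^i\in[0,1]$ within $\eta/2$ then gives (3).

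In a turn-based game, let $i$ be the moving agent and put

$$Q(b)=(1-\gamma)r^i(s,b)+\gamma\sum_{s'}P(s'|s,b)v^i(s').$$

For $\tau=0$, choose an action maximizing $Q$. For $\tau>0$, the optimal distribution is proportional to $\exp(Q/((1-\gamma)\tau))$. Subtracting $\max Q$ in the exponent lets us approximate it in polynomial time. The other agents have no deviations at this state.

With boundedly many joint actions, only boundedly many agents have a choice. Their payoffs are continuous, and concave in their own mixed actions, so an exact equilibrium exists [20]. The payoffs and best-response values are Hölder continuous with exponent $\frac12$. The constant depends only on the bound on the number of joint actions, since $\tau\le1/\ln2$.

A grid whose mesh is a small constant times $\eta^2$ therefore contains a profile at which all gains are at most $\eta/4$. The grid has $\mathrm{poly}(1/\eta)$ points. Compute the largest gain at each point to accuracy $\eta/8$, using the best responses above, and choose a point with the smallest estimate.

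Finally, consider two agents and $\tau=0$. By [15], a bimatrix game with payoffs in $[0,1]$ and at most $A$ actions per agent has a $\xi$-Nash equilibrium in which each strategy is uniform on a multiset of size $\lceil12\ln A/\xi^2\rceil$. Enumerate these multisets with $\xi=\eta/2$. □

Some quasi-polynomial factor is needed in the last case under the exponential time hypothesis for PPAD. With one state, play at each signal value is an $\epsilon/(1-\gamma)$-Nash equilibrium of the bimatrix game. Under that hypothesis, finding one at a sufficiently small constant accuracy takes time $A^{\log^{1-o(1)}A}$ [21].

### A.2 Proof of Theorem 5.3

PROOF. We use the following result of [4]. Given $\xi>0$, there is a polynomial-time online algorithm that chooses distributions $\mu_1,\dots,\mu_R$ over $A$ actions, with $R=\mathrm{poly}(A,1/\xi)$. It observes a payoff vector $f_t\in[0,1]^A$ after round $t$. For every sequence of payoff vectors and every map $\phi$ from actions to actions,

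$$\frac1R\sum_{t=1}^R\sum_b\mu_t(b)\bigl(f_t(\phi(b))-f_t(b)\bigr)\le\xi.$$

Fix a stage problem $(s,v)$ and let $\xi=\eta/4$. A simulator call at $(s,\boldsymbol a)$ gives agent $i$ the unbiased estimate

$$(1-\gamma)r^i(s,\boldsymbol a)+\gamma v^i(s')\in[0,1]$$

of its stage payoff. Each agent runs the online algorithm. In round $t$, the agents take turns testing each of their actions $n$ times, while the others sample from their current distributions. Agent $i$ uses its vector $f_t^i$ of sample means as feedback.

Let $\beta'=\beta/(|\mathcal S||\Omega|)$. By Hoeffding's inequality, $n=O(\xi^{-2}\log(2RNA/\beta'))$ makes all these means accurate to within $\xi$ with probability at least $1-\beta'$. This holds conditionally on all earlier solver calls.

Return

$$p=\frac1R\sum_{t=1}^R\mu_t^1\times\cdots\times\mu_t^N,$$

and let $y^i\in[0,1]$ be $\frac1R\sum_t\langle\mu_t^i,f_t^i\rangle$ rounded to within $\xi$. If the means are accurate, then $y^i\le B_s^i(p,v)+2\xi$. The regret bound shows that every deterministic modification of agent $i$'s recommendation has payoff at most $y^i+3\xi$. Randomized modifications are mixtures of these, so (3) holds.

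A union bound over the solver calls and Theorem 4.4 give the equilibrium guarantee. Each solver call uses at most $RNAn$ samples, and $p$ is stored as a list of product distributions. This gives the stated cost.

The forward pass acts coordinatewise, so agent $i$ needs only the coordinates $(i,s)$. In pruning, it broadcasts its own contribution to each of $Z_u(1),\dots,Z_u(M)$. All agents then choose the smallest minimizing index and obtain the same map $\psi$. □

### A.3 Proof of Lemma 5.5

PROOF. Set

$$K=\lfloor1/(5\delta)\rfloor,\qquad m=\lfloor\sqrt d\rfloor,\qquad T=m^K,\qquad n=\lceil32K^2\ln(9T^2)\rceil.$$

For a sufficiently large $C$, we have $m\ge2$ and $Kmn\le d$. Rescale the cube to $[-1,1]^d$. The tolerance becomes $2\delta<1/(2K)$.

*Construction.* Reserve disjoint blocks of $n$ coordinates, indexed by $(l,j)\in[K]\times[m]$. For each word $u\in[m]^l$ with $1\le l\le K$, let $\zeta_u$ have independent uniform signs in block $(l,u_l)$ and zeros elsewhere. There are at most $2T$ such words.

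Identify the words of length $K$ with $1,\dots,T$ in lexicographic order. Let $\mathrm{first}(u)$ be the first of them that extends $u$. For $t=t_1\cdots t_K$, put

$$y_t=\sum_{l=1}^K\ \sum_{j\le t_l}\zeta_{t_1\cdots t_{l-1}j}.$$

The summands occupy different blocks, so $y_t$ lies in the cube. Each summand $\zeta_u$ has $\mathrm{first}(u)\le t$.

Say that $x$ *detects* $u$ if $\langle\zeta_u,x\rangle>n/(4K)$. Define

$$t(x)=1+\max\{\mathrm{first}(u):x\text{ detects }u\},\qquad \Phi(x)=y_{\min\{t(x),T\}},$$

where an empty maximum is zero. Put $\alpha=\exp(-n/(32K^2))\le1/(9T^2)$. By Hoeffding's inequality, except with probability $2T^2\alpha$,

$$\langle\zeta_u,\zeta_{u'}\rangle\ge-\frac n{4K}\qquad\text{for all }u\ne u'.\tag{5}$$

*Every solution has $t(x)>T$.* Assume (5). Let $X$ be self-generating, and choose $x\in X$ minimizing $t=t(x)$. Suppose $t\le T$.

Let $U$ consist of the word $t$ and the words $t_1\cdots t_{l-1}(t_l+1)$ with $l<K$ and $t_l<m$. Put $f=\sum_{u\in U}\zeta_u$. Then $|U|\le K$ and $\|f\|_1\le Kn$. Every $u\in U$ has $\mathrm{first}(u)\ge t$, so $x$ detects none of them. Hence $\langle f,x\rangle\le n/4$.

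For $t'\ge t$, the sum defining $y_{t'}$ contains $\zeta_u$ for some $u\in U$. If $t'$ first differs from $t$ at a level $l<K$, take the member of $U$ of length $l$. Otherwise take $u=t$. By (5), each other member of $U$ contributes at least $-n/(4K)$ to $\langle f,y_{t'}\rangle$. Thus $\langle f,y_{t'}\rangle\ge3n/4$.

Every point of $\Phi(X)$ is such a $y_{t'}$. The distance from $x$ to $\operatorname{conv}\Phi(X)$ is therefore at least $1/(2K)$, a contradiction.

*Such points are hard to find.* Suppose the algorithm makes fewer than $T$ queries, and count its output as one more query. Run it with a modified oracle which, on query $j$, ignores all words with $\mathrm{first}(u)\ge j$ when computing $t(x)$.

The $j$th modified answer depends only on the query and on vectors with $\mathrm{first}(u)\le j$. The $j$th query is consequently independent of every $\zeta_u$ with $\mathrm{first}(u)\ge j$. By Hoeffding's inequality, it detects each such word with probability at most $\alpha$.

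Except with probability $2T^2\alpha$, none of these detections occurs. In that case the modified and true runs coincide, and the output has $t(x)\le T$. The success probability, averaged over $\Phi$, is at most $4T^2\alpha\le4/9<1/2$. □

### A.4 Proof of Theorem 5.6

PROOF. Put $d=N/2$ and $\kappa=1/\lceil d^{1/10}\rceil$. Given $\Phi:[0,1]^d\to[0,1]^d$, form two teams of $d$ agents. The states are $s_1$, $s_2$, and an absorbing state with zero rewards.

At $s_k$, member $j$ of team $k$ chooses a report $a_j\in\{0,1/d,\dots,1\}$ and receives $\frac\kappa{4d}(1-a_j^2)$. Member $j$ of the other team has no choice and receives $\Phi_j(\boldsymbol a)$. The game moves to $s_{3-k}$ with probability $\frac\kappa d\sum_ja_j$, and is absorbed otherwise. One simulator call requires at most one query to $\Phi$.

Consider an $\epsilon$-perfect equilibrium for any signal, with $\epsilon=N^{-3}=1/(8d^3)$. Call twice an agent's value its *return*. Returns lie in $[0,2]$, and the game continues with probability at most $\kappa$. So the return of a member $j$ who is not reporting lies in

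$$\bigl[\mathbb E\,\Phi_j(\boldsymbol a),\ \mathbb E\,\Phi_j(\boldsymbol a)+\kappa\bigr].\tag{6}$$

Fix $(s_k,\omega)$. Let $x_j$ be reporter $j$'s return at $s_{3-k}$, averaged over the next signal. By (6), $0\le x_j\le1+\kappa$. Put $\bar x_j=\min\{x_j,1\}$.

Up to terms independent of $a_j$, reporting $a_j$ now and following the policy afterwards gives return

$$-\frac\kappa{4d}(a_j-x_j)^2.$$

The available report $a^*$ nearest to $x_j$ satisfies $(a^*-x_j)^2\le(\bar x_j-x_j)^2+d^{-2}$. Every report satisfies

$$(a_j-\bar x_j)^2\le(a_j-x_j)^2-(\bar x_j-x_j)^2.$$

Deviating once to $a^*$ increases the return by at most $2\epsilon$. Hence

$$\mathbb E(a_j-\bar x_j)^2\le\frac{8d\epsilon}\kappa+\frac1{d^2}\le\frac2{d^2\kappa}.$$

For large $d$, Markov's inequality and a union bound give

$$\Pr\bigl[\|\boldsymbol a-\bar x\|_\infty>\kappa\bigr]\le\frac2{d\kappa^3}\le\kappa.\tag{7}$$

Let $X$ be the set of report vectors within distance $\kappa$ of the vector $\bar x$ of some $(s_k,\omega)$. A point of $X$ is within $2\kappa$ of the corresponding $x$. By (6), $x$ is within $\kappa$ of $\mathbb E\,\Phi(\boldsymbol a')$, where $\boldsymbol a'$ is the report at $s_{3-k}$ under the next signal. By (7), this expectation is within $\kappa$ of

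$$\mathbb E[\Phi(\boldsymbol a')\mid\boldsymbol a'\in X]\in\operatorname{conv}\Phi(X).$$

Thus $X$ is $4\kappa$-self-generating.

Run the assumed algorithm and sample one report from its output at $s_1$ and any signal value. For large $d$, this gives a point of a $4\kappa$-self-generating set with probability at least $\frac23(1-\kappa)\ge\frac12$. Lemma 5.5 applies with $\delta=4\kappa$, because $\delta^{-9}=O(d^{9/10})$. The number of simulator calls is therefore at least

$$\lfloor\sqrt d\rfloor^{\lfloor1/(20\kappa)\rfloor}\ge2^{N^{1/10}}$$

for all sufficiently large $N$. □
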